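\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Sharp convergence thresholds for arbitrarily varying operator averages of sectorial and forward--backward operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An operator-averaged iteration replaces the relaxation parameter of the Krasnosel'ski\u{\i}--Mann scheme by a positive definite matrix. Existing convergence theorems ask that these matrices vary in a summable way. We let them vary arbitrarily, with spectra in a fixed interval $[\mu,\nu]$, $\mu>0$, and find sharp convergence thresholds for two classes of nonexpansive operators on $\R^n$ that have a fixed point. For nonlinear operators whose Jacobians are Cayley transforms of sectorial operators of half-angle $\alpha$, and for $\mu+\nu\le1$, the iteration converges if $\nu/\mu<\cot^2(\alpha/2)$ and can diverge if $\nu/\mu>\cot^2(\alpha/2)$. For the forward--backward operator of a convex problem with an $L$-smooth term and step $\tau$, and for $\nu\le1$ and $\tau L\le2-\nu/2$, it converges on all problems if and only if $\tau L$ is smaller than an explicit function of $\mu$ and $\nu$. For instance, if $\tau=1/L$ and $\nu=1$, the ratio $\nu/\mu=24$ is always safe and $25$ is not. Below either threshold the iterates have finite length, and the sum of the squared residuals obeys a dimension-free bound.
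\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{standard} model in signal and image recovery is the convex problem
\begin{equation}\label{eq:problem}
\underset{x\in\R^n}{\text{minimize}}\quad f(x)+g(x),
\end{equation}
in which $f$ is convex with an $L$-Lipschitz gradient and $g$ is proper, lower semicontinuous and convex. Its solutions are the fixed points of the forward--backward (FB) operator
\begin{equation}\label{eq:fb}
R=\prox_{\tau g}\circ\,(I-\tau\nabla f),
\end{equation}
which is nonexpansive for $0<\tau L\le2$~\cite{BC}. Sim\~oes~\cite{Simoes} proposed to compute fixed points of a nonexpansive operator $R$, and of~\eqref{eq:fb} in particular, by the \emph{operator-averaged} iteration
\begin{equation}\label{eq:iter}
x^{k+1}=x^k+\Lambda^k\big(R(x^k)-x^k\big).
\end{equation}
Scalar averages $\Lambda^k$ give the Krasnosel'ski\u{\i}--Mann (KM) scheme. Matrix averages can carry curvature or active-set information, and they do so without changing the proximal operator that has to be evaluated.

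Averages of this kind are computed from the current iterate. Their eigenvalues are easy to control, but their variation is not known in advance. This work determines when a bound on the eigenvalues is enough. We first fix notation (Subsection~\ref{sec:notation}), then recall the known guarantee (Subsection~\ref{sec:background}), and then summarize the results (Subsection~\ref{sec:outline}).

\subsection{Notation}\label{sec:notation}

Norms of vectors are Euclidean and norms of matrices are spectral. The scalar product of $\C^n$ is linear in its first argument. For a nonexpansive $R:\R^n\to\R^n$, we write $\Fix R$ for its set of fixed points and $G=I-R$ for its \emph{residual}, which is monotone and $2$-Lipschitz. Given $0<\mu<\nu$, we put
\[
m=\frac{\nu+\mu}{2},\qquad \rho=\frac{\nu-\mu}{2}.
\]
A \emph{$[\mu,\nu]$-orbit} of $R$ is any sequence that satisfies~\eqref{eq:iter} with symmetric matrices $\mu I\preceq\Lambda^k\preceq\nu I$. These matrices may depend on the iterates in any manner. A \emph{cycle} is a periodic sequence $(x_k)_{k\in\mathbb{Z}}$, and sums over a cycle run over one period.

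\subsection{Background}\label{sec:background}

Theorem~1 of~\cite{Simoes} gives the convergence of~\eqref{eq:iter} if the spectra of the averages lie in $[\epsilon,1-\epsilon]$ and
\begin{equation}\label{eq:summable}
(1+\eta^k)\Lambda^{k+1}\succeq\Lambda^k,\qquad \eta^k\ge0,\qquad\sum_k\eta^k<\infty .
\end{equation}
Step $k$ does not increase the distance to a fixed point in the metric $(\Lambda^k)^{-1}$, and~\eqref{eq:summable} pays for the changes of metric. This condition forces the averages themselves to converge. It rules out, for example, switching indefinitely between two different matrices. Weakening the hypotheses on the averages is one of the questions left open in the conclusions of~\cite{Simoes}.

Without~\eqref{eq:summable}, all that is known about a step is that
\begin{equation}\label{eq:rel}
\|x^{k+1}-x^k+mG(x^k)\|\le\rho\,\|G(x^k)\| .
\end{equation}
Conversely, a sequence that satisfies~\eqref{eq:rel} with equality is a $[\mu,\nu]$-orbit. To see this, take $\Lambda^k=mI+\rho H^k$, where $H^k$ is a symmetric orthogonal matrix that maps $\rho G(x^k)$ to $x^k-x^{k+1}-mG(x^k)$. Such steps can increase the distance to $\Fix R$. In the case of~\eqref{eq:fb} they can also increase $f+g$, or leave its domain.

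\subsection{Contributions and outline}\label{sec:outline}

We prove two sharp theorems in $\R^n$ for operators with a fixed point. Neither restricts the variation of the averages.

Theorem~\ref{th:sector} is a small-phase theorem. An average with spectrum in $[\mu,\nu]$ turns a vector by at most $\arcsin(\rho/m)$. Suppose that the asymmetry of the Jacobians of $R$ is bounded by an angle $\alpha$, in the sense of Definition~\ref{def:sector}, and that $\mu+\nu\le1$. Then all orbits converge if the two angles add up to less than $\pi/2$, and they can diverge if the sum is larger. The operator need not be smooth, and it need not come from a minimization problem.

Theorem~\ref{th:fb} gives a necessary and sufficient condition on $\tau L$, $\mu$ and $\nu$ for the operator-averaged FB method to converge on every solvable problem~\eqref{eq:problem}. It applies for $\nu\le1$ and $\tau L\le2-\nu/2$, a range that includes every step $\tau\le3/(2L)$. The worst case turns out to be a quadratic problem in four variables.

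Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} reduces convergence to an inequality on cycles and states the two theorems. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusions} concludes. Appendix~\ref{sec:zf} recalls the multipliers that we use, and Appendix~\ref{sec:proofs} contains the proofs.

\section{Related work}\label{sec:related}

Condition~\eqref{eq:summable} comes from the theory of variable-metric Fej\'er sequences of Combettes and V\~u~\cite{CV13,CV14}; see also~\cite{Glaudin}. Recent learned schemes are still designed so that the metric has bounded variation~\cite{SuzukiOno} or the perturbations are summable~\cite{Martin}. Another way to allow freely chosen directions is to monitor them, by safeguarding steps~\cite{SuperMann} or through an envelope function~\cite{Stella,ZhangGaoUdell}. Solodov and Svaiter~\cite{SS} likewise handle relative errors in the proximal point method by adding a projection. We study~\eqref{eq:iter} with no correction. Uniformly bounded metrics are known to suffice for the variable-metric FB method under the Kurdyka--\L{}ojasiewicz inequality~\cite{CPR}. There, however, the metric enters the proximal operator, and the objective decreases at each step.

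Our proofs follow the input--output approach of control theory. For the FB operator we use the multipliers of Zames and Falb~\cite{ZF} and of Willems and Brockett~\cite{WB}. Lessard, Recht and Packard~\cite{LRP} applied such multipliers to first-order methods, and computed robustness bounds for gradients with relative errors on strongly convex problems. Here the multipliers are found in closed form, and the resulting bound is shown to be exact.

The full class of Zames--Falb multipliers is available only for gradients~\cite{SK}, so Theorem~\ref{th:sector} needs a different tool. Its hypothesis says that the Jacobians belong to a class of contractions introduced by Arlinskii~\cite{Arlinskii}, and it is a differential counterpart of angle-boundedness~\cite{BH}. The principle of adding phases is familiar in feedback theory, where a phase for nonlinear systems has been defined through the Hilbert transform~\cite{Phase}. What we add is a sharp passage from the angles of the Jacobians to an inequality on arbitrary discrete cycles (Proposition~\ref{pr:cycle}). The boundary-value problem in its proof is that of a Hall plate with equal contacts and gaps. The solution of such problems by conformal mapping is borrowed from the literature on Hall plates and goes back to Wick~\cite{Wick}.

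The use of nested convex hulls to bound the length of a trajectory is due to Manselli and Pucci~\cite{MP}. B\"ohm and Daniilidis~\cite{BD} obtained finite length for the plain FB method by showing that its iterates are self-contracted. Our orbits do not have that property, and we prove the geometric estimate that we need in Lemma~\ref{le:hull}.

\section{The KM scheme with arbitrary averages}\label{sec:main}

\begin{definition}[Margin]\label{def:margin}
Let $0<\varrho\le m\le1$. A nonexpansive operator $R$ \emph{has margin $\varrho$ at $m$} if, for every cycle $(x_k)$ and every $v\in\R^n$, the vectors $r_k=G(x_k)-v$ satisfy
\begin{equation}\label{eq:margin}
\varrho^2\sum_k\|r_k\|^2\le\sum_k\|x_{k+1}-x_k+mr_k\|^2 .
\end{equation}
\end{definition}

With $v=0$, this inequality excludes nonconstant periodic solutions of~\eqref{eq:rel} when $\rho<\varrho$. Together with the monotonicity of $G$, it yields convergence.

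\begin{proposition}\label{pr:margin}
Let $R:\R^n\to\R^n$ be nonexpansive, with $\Fix R\ne\emptyset$ and with margin $\varrho$ at $m$. Let $\{x^k\}$ satisfy~\eqref{eq:rel} for some $\rho\in[0,\varrho[$. Then $\{x^k\}$ converges to a point of $\Fix R$, and
\begin{align}
\sum_{k\ge0}\|G(x^k)\|^2&\le C_1\,\|G(x^0)\|\,\dist(x^0,\Fix R),\label{eq:energy}\\
\sum_{k\ge0}\|x^{k+1}-x^k\|&\le C_2\,\dist(x^0,\Fix R),\label{eq:length}
\end{align}
where $C_1=75/(\varrho^2-\rho^2)$ and $C_2$ depends only on $\rho$, $\varrho$ and $n$.
\end{proposition}

\subsection{Sectorial operators}

\begin{definition}[Sectorial operators]\label{def:sector}
Let $0<\alpha<\pi/2$. A nonexpansive operator $R:\R^n\to\R^n$ is \emph{$\alpha$-sectorial} if, at almost every point, its Jacobian $V$ satisfies
\begin{equation}\label{eq:sector}
2\,|\im\ip{V\xi}{\xi}|\le\tan\alpha\,\big(\|\xi\|^2-\|V\xi\|^2\big),\qquad\forall\,\xi\in\C^n .
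\end{equation}
\end{definition}

When $I+V$ is invertible, \eqref{eq:sector} says that the numerical range of $(I-V)(I+V)^{-1}$ lies in the sector $|\arg\zeta|\le\alpha$. Nonexpansive operators with symmetric Jacobians, such as $2\prox_g-I$, are $\alpha$-sectorial for every $\alpha$. The next result extends the cyclic monotonicity of gradients of convex functions, which is its limiting case $\alpha\to0$.

\begin{proposition}\label{pr:cycle}
Let $0<\alpha<\pi/2$, and let $A:\R^n\to\R^n$ be continuously differentiable, with
$|\im\ip{DA(y)\xi}{\xi}|\le\tan\alpha\,\re\ip{DA(y)\xi}{\xi}$ for all $y\in\R^n$ and $\xi\in\C^n$. Then every cycle $(y_k)$ satisfies
\[
\sum_k\ip{A(y_k)}{y_k-y_{k-1}}\ge-\sin\alpha\,\Big(\sum_k\|A(y_k)\|^2\Big)^{1/2}\Big(\sum_k\|y_k-y_{k-1}\|^2\Big)^{1/2}.
\]
\end{proposition}

\begin{theorem}\label{th:sector}
Let $0<\alpha<\pi/2$, $0<\mu<\nu$ and $\mu+\nu\le1$.
\begin{enumerate}
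\item Suppose that $\nu/\mu<\cot^2(\alpha/2)$. If $R$ is $\alpha$-sectorial and $\Fix R\ne\emptyset$, then every $[\mu,\nu]$-orbit of $R$ converges to a fixed point and satisfies~\eqref{eq:energy} and~\eqref{eq:length}. The constant $C_1$ depends only on $\alpha,\mu,\nu$, and $C_2$ also depends on $n$.
\item Suppose that $\nu/\mu>\cot^2(\alpha/2)$. Then some linear $\alpha$-sectorial strict contraction of $\R^2$ has an unbounded $[\mu,\nu]$-orbit.
\end{enumerate}
\end{theorem}

In the setting of~\cite{Simoes}, where the spectra lie in $[\epsilon,1-\epsilon]$, condition~\eqref{eq:summable} can thus be dropped for $\alpha$-sectorial operators as soon as $\epsilon>\sin^2(\alpha/2)$.

\subsection{The FB method}

For $0<\mu<\nu$ with $\mu+\nu<2$, define
\begin{equation}\label{eq:sigma}
\sigma(\mu,\nu)=\min_{0<p\le1}\Phi(p),\qquad
\Phi(p)=p+\frac{\mu\nu}{\rho^2}\Big(\sqrt{1/p-m}+\sqrt{(1-m)\,p}\Big)^2 .
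\end{equation}

\begin{theorem}\label{th:fb}
Let $0<\mu<\nu\le1$ and $0<\tau L\le2-\nu/2$, and let $R$ be given by~\eqref{eq:fb}.
\begin{enumerate}
\item Suppose that $\tau L<\sigma(\mu,\nu)$. If Problem~\eqref{eq:problem} has a solution, then every $[\mu,\nu]$-orbit of $R$ converges to a solution and satisfies~\eqref{eq:energy} and~\eqref{eq:length}. The constant $C_1$ depends only on $\tau L,\mu,\nu$, and $C_2$ also depends on $n$.
\item Suppose that $\tau L\ge\sigma(\mu,\nu)$. Then there are a solvable problem~\eqref{eq:problem} in $\R^4$ and a nonconvergent $[\mu,\nu]$-orbit along which $\|G(x^k)\|$ is a positive constant. One can take $f$ quadratic, and $g$ either the indicator function of a subspace or the $\ell_1$ norm.
\end{enumerate}
\end{theorem}

\begin{remark}
The convergence statements use only~\eqref{eq:rel}. They therefore hold for nonsymmetric averages with $\|\Lambda^k-mI\|\le\rho$, and for the scalar KM scheme with relative errors in the residual.
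\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Regularized inverse Hessians}

Let $\kappa=\nu/\mu$ be fixed. Then $\mu\nu/\rho^2=4\kappa/(\kappa-1)^2$ is fixed as well, and $\Phi$ increases as $m$ decreases. Minimizing $\Phi$ at $m=0$ gives
\[
\sigma(\nu/\kappa,\nu)\ \uparrow\ \frac{4\sqrt\kappa}{(\sqrt\kappa-1)^2}\qquad\text{as }\nu\downarrow0 .
\]
Damping the averages therefore helps only up to a point. For the usual step $\tau=1/L$, a small enough $\nu$ guarantees convergence if and only if $\kappa<17+12\sqrt2\approx33.97$. Without damping, \eqref{eq:sigma} gives $\sigma(1/24,1)\approx1.016$ and $\sigma(1/25,1)\approx0.991$.

One of the methods tested in~\cite{Simoes} takes as its average a fixed, scaled inverse of a regularized Hessian. Consider instead $\Lambda^k=\varepsilon(H^k+\varepsilon I)^{-1}$ with arbitrary matrices $0\preceq H^k\preceq LI$. These may be Hessians at the current iterate, or their restrictions to estimated supports. By Theorem~\ref{th:fb}, the method with $\tau=1/L$ converges on every solvable problem~\eqref{eq:problem} whenever $\varepsilon\ge L/23$.

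\subsection{Compositions of proximal operators}

The limit cycles of periodic projections onto three or more convex sets have no variational characterization~\cite{BCC}. Theorem~\ref{th:sector} does not need one.

\begin{corollary}\label{co:prox}
Let $R$ be a composition of $J\ge2$ proximal operators of proper lower semicontinuous convex functions on $\R^n$, with $\Fix R\ne\emptyset$. Then $R$ is $\alpha$-sectorial with $\alpha=\frac\pi2(1-\frac1J)$. Consequently, if $0<1-2\epsilon<\sin\frac{\pi}{2J}$, every $[\epsilon,1-\epsilon]$-orbit has finite length and converges to a fixed point.
\end{corollary}

\section{Conclusions}\label{sec:conclusions}

For sectorial and FB operators on $\R^n$, the summable variation of the averages can be replaced by a condition on their spectra, and within the stated ranges the thresholds cannot be improved. We have not settled the equality case of Theorem~\ref{th:sector}, its extension to $\mu+\nu>1$, or the FB threshold for $2-\nu/2<\tau L\le2$. The constant $C_2$ given by the proof grows very quickly with $n$. The results say which averages are safe, and they make no claim about which are fastest.

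\appendices

\section{On cyclic monotonicity and multipliers}\label{sec:zf}

We expand a cycle of period $N$ as $v_k=\sum_{z^N=1}\hat v(z)z^k$. A \emph{multiplier} is a function on the unit circle of the form
\[
M(z)=\sum_{j\in\mathbb{Z}}h_j(1-z^j),\qquad h_j\ge0,\qquad\sum_jh_j<\infty .
\]
Multipliers form a convex cone that is invariant under $z\mapsto\bar z$. For $0\le r<1$, this cone contains
\begin{equation}\label{eq:geom}
\frac{1-z}{1-rz}=(1-r)\sum_{j\ge1}r^{j-1}(1-z^j).
\end{equation}
Let $\psi$ be proper and convex, and let $(v_k)$ and $(w_k)$ be cycles of period $N$ with $w_k\in\partial\psi(v_k)$. Summing the subgradient inequalities gives $\sum_k\ip{v_k-v_{k+j}}{w_k}\ge0$ for every $j$. By Parseval's identity, every multiplier satisfies the classical inequality~\cite{ZF,WB}
\begin{equation}\label{eq:zf}
\sum_{z^N=1,\ z\ne1}\re\ip{M(z)\hat v(z)}{\hat w(z)}\ge0 .
\end{equation}

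\section{Proofs}\label{sec:proofs}

\subsection*{Preliminary results}

The first lemma passes from cycles to open paths.

\begin{lemma}\label{le:open}
Let $R$ have margin $\varrho$ at $m$. For any points $y,x_0,\dots,x_N$, the vectors $r_k=G(x_k)-G(y)$ satisfy
\[
\varrho^2\sum_{k<N}\|r_k\|^2\le\sum_{k<N}\|x_{k+1}-x_k+mr_k\|^2+75\,\|r_0\|\,\|x_0-y\| .
\]
\end{lemma}

\begin{IEEEproof}
The operator $R(y+\cdot)-R(y)$ has the same margin, so we may assume that $y=0$ and $G(0)=0$. For $\lambda>0$, let $T_\lambda=\prox_{\lambda\|\cdot\|}\circ\,(I-mG)$. This operator is nonexpansive, and
\[
\|T_\lambda(x)-x+mG(x)\|\le\lambda,\qquad\|T_\lambda(x)\|\le\max\{\|x\|-\lambda,0\}.
\]
Its orbit from $x$ therefore reaches $0$ in at most $\|x\|/\lambda+1$ steps.

Take $\lambda>\|r_0\|$ and $\lambda'>0$. Form a cycle by running the orbit $w_j=T_\lambda^j(x_0)$ backwards from $0$ to $x_0$, then the given path, and then the orbit of $T_{\lambda'}$ from $x_N$ to $0$. Apply~\eqref{eq:margin} to it with $v=0$. The last part contributes at most $\lambda'(\|x_N\|+\lambda')$ to the right-hand side. In the first part, $\|w_{j+1}-w_j\|\le\|w_1-w_0\|\le2\lambda$, and hence $m\|G(w_j)\|\le3\lambda$, for all $j$. Each reversed step contributes at most $25\lambda^2$, for a total of at most $25\lambda(\|x_0\|+\lambda)$. Now let $\lambda'\downarrow0$ and $\lambda\downarrow\|r_0\|$, and use $\|r_0\|\le2\|x_0\|$.
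\end{IEEEproof}

The second lemma is the only source of dependence on $n$ in the constants.

\begin{lemma}\label{le:hull}
For every $\eta>0$ there is a constant $C(n,\eta)$ such that any points $q_0,\dots,q_N$ of the unit ball of $\R^n$ satisfy
\[
\sum_{i<N}\dist\big(q_i,\conv\{q_j:j>i\}\big)\le\eta\sum_{i<N}\|q_{i+1}-q_i\|+C(n,\eta).
\]
\end{lemma}

\begin{IEEEproof}
Let $V=\sum_{i<N}\|q_{i+1}-q_i\|$. For a nonempty compact set $S\subset[-1,1]^n$, put
\[
\phi_i^S(x)=\max_{v\in S}\min_{j\ge i}\ip{v}{x-q_j},\qquad
\Sigma(S)=\sum_{i<N}\big[\phi^S_{i+1}(q_i)-\phi^S_i(q_i)\big].
\]
The functions $\phi_i^S$ are convex and Lipschitz, they are nondecreasing in $i$, and $|\phi_i^S|\le2\sqrt n$ on the unit ball. Any maximizing $v$ is a subgradient at $x$. Since all increments in $i$ are nonnegative, $\Sigma(S\cup S')\le\Sigma(S)+\Sigma(S')$. For $S=[-1,1]^n$ we have $\phi^S_i(q_i)=0$ and $\phi^S_{i+1}(q_i)\ge\dist(q_i,\conv\{q_j:j>i\})$. It thus suffices to bound $\Sigma([-1,1]^n)$.

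Call $Q$ a $d$-slice if it is obtained from the cube by fixing $n-d$ coordinates. We show by induction on $d$ that $\Sigma(Q)\le\eta V+C_d(n,\eta)$ for all $d$-slices and all $\eta>0$. For $d=0$, the sum telescopes and is at most $2\sqrt n$.

Let $d\ge1$, and cut each free coordinate of $Q$ into $M$ equal intervals. The boundaries of the resulting cells form a set $S$, which is a union of $d(M+1)$ slices of dimension $d-1$. Fix $i$ and $x$, and let $v$ and $w$ maximize the concave function $\min_{j\ge i}\ip{\cdot}{x-q_j}$ over $Q$ and over $S$, respectively. Let $w'$ be the first point of $S$ on the segment from $v$ to $w$. By concavity, $w'$ is also a maximizer over $S$. It lies in the same closed cell as $v$, so $\|v-w'\|\le2\sqrt n/M$.

The gradient of $\chi_i=\phi_i^Q-\phi_i^S$ therefore has norm at most $2\sqrt n/M$ almost everywhere, and $\chi_i$ is Lipschitz with this constant. Since $0\le\chi_i\le4\sqrt n$ on the unit ball,
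\[
\Sigma(Q)-\Sigma(S)=\chi_N(q_N)-\chi_0(q_0)+\sum_{i<N}\big[\chi_{i+1}(q_i)-\chi_{i+1}(q_{i+1})\big]\le4\sqrt n+\frac{2\sqrt n}{M}V .
\]
Choose $M\ge4\sqrt n/\eta$, and apply the induction hypothesis with $\eta/(2d(M+1))$ to each slice of $S$.
\end{IEEEproof}

\subsection*{Proof of Proposition~\ref{pr:margin}}

Translate so that $0$ is the fixed point nearest to $x^0$. Lemma~\ref{le:open} with $y=0$, together with~\eqref{eq:rel}, gives~\eqref{eq:energy}. In particular $G(x^k)\to0$, so convergence to a fixed point will follow from~\eqref{eq:length}. If $G(x^0)=0$, the sequence is constant. Assume that $G(x^0)\ne0$.

\emph{1) Blocks.} Let $\varepsilon_i=2^{-i}\|G(x^0)\|$, and let $k_i$ be the first index with $\|G(x^{k_i})\|\le\varepsilon_i$. Put
\[
p_i=x^{k_i},\qquad \ell_i=\sum_{k_i\le k<k_{i+1}}\|x^{k+1}-x^k\|,\qquad\delta=\frac{\varrho-\rho}{16}.
\]
Let $\|G(y)\|\le\delta\varepsilon_i$ and $r_k=G(x^k)-G(y)$. For $k_i\le k<k_{i+1}$ we have $\|G(x^k)\|>\varepsilon_i/2$, so $\|r_k\|\ge\varepsilon_i/4$. It follows that
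\begin{gather*}
\|x^{k+1}-x^k+mr_k\|\le\rho\|r_k\|+2\delta\varepsilon_i\le\tfrac12(\rho+\varrho)\|r_k\|,\\
\|x^{k+1}-x^k\|\le2\|G(x^k)\|\le4\|r_k\|\le16\|r_k\|^2/\varepsilon_i .
\end{gather*}
Also $\|r_{k_i}\|\le2\varepsilon_i$. Lemma~\ref{le:open}, applied to the block, now gives a constant $c\in\,]0,1]$, depending only on $\rho$ and $\varrho$, such that
\begin{equation}\label{eq:block}
\|G(y)\|\le\delta\varepsilon_i\quad\Longrightarrow\quad\|p_i-y\|\ge2c\,\ell_i .
\end{equation}

\emph{2) Separation.} Suppose that $\ell_i>0$, and let $B$ be the closed ball of center $p_i$ and radius $c\ell_i$. By~\eqref{eq:block}, $\|G\|>\delta\varepsilon_i$ on $B$. By Brouwer's theorem, some $w\in B$ is the projection of $w-G(w)$ onto $B$. As $G(w)\ne0$, we have $w=p_i+c\ell_iu_i$ with $u_i=-G(w)/\|G(w)\|$. The monotonicity of $G$ gives, for every $y$,
\[
\ip{u_i}{y-p_i}\ge c\ell_i-\frac{\|G(y)\|}{\delta\varepsilon_i}\|y-w\| .
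\]
Taking $y=0$, and $y=p_j$ with $j>i$, we obtain
\begin{equation}\label{eq:sep}
\ip{u_i}{-p_i}\ge c\ell_i,\qquad
\ip{u_i}{p_j-p_i}\ge c\ell_i-\frac{2}{\delta}\,2^{i-j}\sum_{l=i}^{j-1}\ell_l .
\end{equation}
If $\ell_i=0$, these inequalities hold with $u_i=0$.

\emph{3) Rescaling.} Put $T_i=\|x^0\|+\sum_{l<i}\ell_l$, $q_i=p_i/T_i$ and $\lambda_i=\ell_i/T_i$. Then $\|q_i\|\le1$, $\|q_{i+1}-q_i\|\le2\lambda_i$, and $c\lambda_i\le1$ by~\eqref{eq:sep}. For $j>i$, combine the two inequalities in~\eqref{eq:sep} with weights $1-T_i/T_j$ and $T_i/T_j$, and divide by $T_i$. This yields
\begin{equation}\label{eq:sep2}
\ip{u_i}{q_j-q_i}\ge c\lambda_i-\frac2\delta\,2^{i-j}\sum_{l=i}^{j-1}\lambda_l .
\end{equation}

\emph{4) Summation.} Fix an integer $J\ge1$ with $\frac2\delta(J+2)2^{-J}\le c/2$. Let $N\ge J$ and $W=\sum_{i<N}\lambda_i$. For $i\le N-J$, let $D_i$ be the distance from $q_i$ to the convex hull of those points $q_{i+J},q_{i+2J},\dots$ whose index is at most $N$. By~\eqref{eq:sep2},
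\[
D_i\ge c\lambda_i-\frac2\delta\sum_{l=i}^{N-1}2^{-\max\{J,\,l-i\}}\lambda_l .
\]
Since $\sum_{d\ge0}2^{-\max\{J,d\}}=(J+2)2^{-J}$, we get $\sum_iD_i\ge cW/2-J$. On the other hand, Lemma~\ref{le:hull}, applied to each residue class modulo $J$, gives $\sum_iD_i\le J(2\eta W+C(n,\eta))$. With $\eta=c/(8J)$, we conclude that $W\le4J(1+C(n,\eta))/c$ for every $N$. Finally, $T_N=\|x^0\|\prod_{i<N}(1+\lambda_i)\le e^W\|x^0\|$, which proves~\eqref{eq:length}.

\subsection*{Proof of Proposition~\ref{pr:cycle}}

We fill in the cycle with a harmonic surface and integrate the hypothesis over it. Let $N\ge2$ be a period, $\omega_l=2\pi l/N$ and $\gamma=\alpha/\pi$. The increments have mean zero, so
\[
d_k=y_k-y_{k-1}=\sum_{l=1}^{N-1}\hat d_l\,e^{\ii\omega_lk}.
\]

\emph{1) A rotation of the increments.} For $1\le l\le N-1$, define
\[
K_l=\int_0^{1/2}\frac{(\tan\pi t)^\gamma}{\sin\pi t}\,e^{\ii(\omega_l-\pi)t}\,dt .
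\]
For $0\le t\le1/2$ we have $|\sin((\omega_l-\pi)t)|\le\sin\pi t$ and $\cos((\omega_l-\pi)t)\ge\cos\pi t$. Recall that $\int_0^{1/2}(\tan\pi t)^a\,dt=1/(2\cos(\pi a/2))$ for $|a|<1$. With $a=\gamma$ and $a=\gamma-1$, this gives
\[
|\im K_l|\le\frac1{2\cos(\alpha/2)},\qquad\re K_l\ge\frac1{2\sin(\alpha/2)} .
\]
Hence $K_l/\overline{K_l}=e^{\ii\theta_l}$ with $|\theta_l|\le\alpha$. Put $\tilde d_k=\sum_le^{\ii\theta_l}\hat d_l\,e^{\ii\omega_lk}$, which is real because $K_{N-l}=\overline{K_l}$. Since $|1-e^{\ii\theta_l}\cos\alpha|\le\sin\alpha$, Parseval's identity gives
\[
\sum_k\|d_k-\tilde d_k\cos\alpha\|^2\le\sin^2\alpha\sum_k\|d_k\|^2 .
\]
By the Cauchy--Schwarz inequality, it remains to prove that
\begin{equation}\label{eq:hall}
\sum_k\ip{A(y_k)}{\tilde d_k}\ge0 .
\end{equation}

\emph{2) The surface.} The function $\tan\pi\zeta$ maps the upper half-plane into itself. Using the principal power, define there
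\[
h(\zeta)=\frac{(\tan\pi\zeta)^\gamma}{\sin\pi\zeta}\sum_{l=1}^{N-1}c_l\,e^{\ii(\omega_l-\pi)\zeta},\qquad c_l=-\frac{\hat d_l}{\overline{K_l}\,\sin\alpha}\in\C^n .
\]
This function is holomorphic and $N$-periodic. It decays exponentially as $\im\zeta\to\infty$, because $|\omega_l-\pi|<\pi$. It extends continuously to $\R\setminus\frac12\mathbb{Z}$, and $\|h(u+\ii v)\|$ is bounded by a constant multiple of the locally integrable function $\dist(u,\frac12\mathbb{Z})^{\gamma-1}$. A primitive $F$ of $h$ is therefore $N$-periodic, bounded, and continuous on the closed half-plane.

The sum in the definition of $h$ is real on $\R$, since $c_{N-l}=\overline{c_l}$. Thus $h$ takes values in $\R^n$ on each interval $]k,k+\frac12[$, and in $e^{\ii\alpha}\R^n$ on each interval $]k-\frac12,k[$. The substitutions $\zeta=k\pm t$ give
\[
\int_k^{k+1/2}h=\sum_lc_lK_le^{\ii\omega_lk}=-\frac{\tilde d_k}{\sin\alpha},\qquad
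\int_{k-1/2}^kh=-e^{\ii\alpha}\sum_lc_l\overline{K_l}e^{\ii\omega_lk}=\frac{e^{\ii\alpha}d_k}{\sin\alpha}.
\]
Let $Y=\im F$ and $Z=\im(e^{-\ii\alpha}F)$, and choose the primitive so that $Y(0)=y_0$. On $[k-\frac12,k]$, the function $Z$ is constant and $Y$ changes by $d_k$. On $[k,k+\frac12]$, the function $Y$ equals $y_k$ and $Z$ changes by $\tilde d_k$.

\emph{3) Integration.} For $v>0$, let
\[
\Gamma(v)=\int_0^N\ip{A(Y(u+\ii v))}{\partial_uZ(u+\ii v)}\,du .
\]
Then $\Gamma(v)\to0$ as $v\to\infty$. By dominated convergence, $\Gamma(v)$ tends to the left-hand side of~\eqref{eq:hall} as $v\downarrow0$. Write $h=h_1+\ii h_2$ with $h_1,h_2$ real. The Cauchy--Riemann equations give
\[
\partial_uY=h_2,\quad\partial_vY=h_1,\quad\partial_uZ=h_2\cos\alpha-h_1\sin\alpha,\quad\partial_vZ=h_1\cos\alpha+h_2\sin\alpha .
\]
Differentiating $\Gamma$ and integrating by parts in $u$, we find, with $DA=DA(Y)$,
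\begin{align*}
\Gamma'(v)&=\int_0^N\big[\ip{DA\,\partial_vY}{\partial_uZ}-\ip{DA\,\partial_uY}{\partial_vZ}\big]du\\
&=-\int_0^N\big[\sin\alpha\,\re\ip{DA\,h}{h}+\cos\alpha\,\im\ip{DA\,h}{h}\big]du\le0 .
\end{align*}
Hence $\Gamma\ge0$, and~\eqref{eq:hall} follows.

\subsection*{Proof of Theorem~\ref{th:sector}}

1) We first show that an $\alpha$-sectorial operator has margin $\frac12\cos\alpha$ at $\frac12$. The matrices that satisfy~\eqref{eq:sector} form a closed convex set containing $0$ and $I$. Mollifying $R$ and multiplying it by a factor slightly smaller than $1$ therefore preserves~\eqref{eq:sector}. Since~\eqref{eq:margin} passes to pointwise limits, we may assume that $R$ is a smooth strict contraction. Then $\frac12(I+R)$ is a diffeomorphism of $\R^n$.

Given $v\in\R^n$, define a smooth map $A$ by
\[
A\big(\tfrac12(x+R(x))\big)=\tfrac12(G(x)-v).
\]
With $V=DR(x)$, its Jacobian maps $\xi+V\xi$ to $\xi-V\xi$, and
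\[
\ip{\xi-V\xi}{\xi+V\xi}=\|\xi\|^2-\|V\xi\|^2-2\ii\im\ip{V\xi}{\xi}.
\]
So $A$ satisfies the hypothesis of Proposition~\ref{pr:cycle}. For a cycle $(x_k)$, put $y_k=\frac12(x_k+R(x_k))$ and $r_k=G(x_k)-v=2A(y_k)$. Then
\[
x_k-x_{k-1}+\tfrac12r_{k-1}=y_k-y_{k-1}+A(y_k).
\]
Let $a^2=\sum_k\|A(y_k)\|^2$ and $b^2=\sum_k\|y_k-y_{k-1}\|^2$, with $a,b\ge0$. Proposition~\ref{pr:cycle} gives
\[
\sum_k\|x_k-x_{k-1}+\tfrac12r_{k-1}\|^2\ge a^2+b^2-2ab\sin\alpha\ge a^2\cos^2\alpha=\frac{\cos^2\alpha}{4}\sum_k\|r_k\|^2,
\]
as claimed.

For $m\le\frac12$, the operator $(1-2m)I+2mR$ is $\alpha$-sectorial and has residual $2mG$. Applying the claim to it shows that $R$ has margin $m\cos\alpha$ at $m$. The condition $\nu/\mu<\cot^2(\alpha/2)$ is equivalent to $\rho<m\cos\alpha$, so Proposition~\ref{pr:margin} applies.

2) Identify $\R^2$ with $\C$, and let $R$ be multiplication by $(1-a)/(1+a)$, where $a=te^{\ii\alpha}$ and $t>0$. This is a strict contraction. Its matrix is normal, and its two eigenvalues $\zeta$ satisfy $2|\im\zeta|=\tan\alpha\,(1-|\zeta|^2)$, so it is $\alpha$-sectorial. Let $\lambda$ be the point of the circle $|\lambda-m|=\rho$ with argument $\theta=\arcsin(\rho/m)$. The sequence
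\[
x^k=\Big(1-\frac{2\lambda a}{1+a}\Big)^k
\]
satisfies~\eqref{eq:rel} with equality, and is thus a $[\mu,\nu]$-orbit. By hypothesis $\theta+\alpha>\pi/2$. Hence $\re(\lambda a/(1+a))<0$ for small $t$, and the orbit is unbounded.

\subsection*{Proof of Theorem~\ref{th:fb}}

We use the abbreviations
\[
\beta=\mu\nu=m^2-\rho^2,\qquad\beta'=(2-\mu)(2-\nu)=\beta+4(1-m),\qquad X(t)=\frac{\beta+4(1-m)t}{\rho^2}.
\]

\emph{1) Two open conditions.} We claim that, whenever $0\le\mu<\nu\le1$ and $0<s\le2-\nu/2$,
\begin{gather}
\rho^2s^2/\beta'+\beta<2m(2-s),\label{eq:condA}\\
\Phi'(1)>0\quad\text{or}\quad\Phi(1)>s.\label{eq:condB}
\end{gather}
Indeed, $2m(2-s)\ge m\nu=\beta+\rho\nu$, while $\rho/\beta'\le\rho/(2-\mu)\le\nu/4$ and $s<2$. This proves~\eqref{eq:condA}. Next,
\[
\Phi(1)=1+4(1-m)\beta/\rho^2,\qquad\Phi'(1)=1-2m\beta/\rho^2 .
\]
If $m\le2/3$ and $\Phi'(1)\le0$, then $\Phi(1)\ge1+2(1-m)/m\ge2$. If $m>2/3$, then $\rho\le1-m<1/3<\beta$, and again $\Phi(1)\ge2$. This proves~\eqref{eq:condB}.

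In Steps 2--4 we assume only that $0<\mu<\nu$, $m<1$, $s=\sigma(\mu,\nu)$, and that~\eqref{eq:condA} and~\eqref{eq:condB} hold. We show that every operator~\eqref{eq:fb} with $\tau L=s$ then has margin $\rho$ at $m$.

\emph{2) The critical frequency.} For $0<p\le1$ and $t>0$, put $E(t)=1+\beta X(t)/(4t)$ and
\begin{equation}\label{eq:S}
S(p,t)=p+X(t)\Big(\frac1p-m+\frac{\beta p}{4t}\Big)=\frac{X(t)}p+E(t)\,p-mX(t).
\end{equation}
By the inequality of arithmetic and geometric means, $\min_{t>0}S(p,t)=\Phi(p)$. So $S$ attains its minimum $s$ at a point $(p_*,t_*)$, and $p_*<1$ by~\eqref{eq:condB}. Hence $p_*^2=X(t_*)/E(t_*)$. For $t$ near $t_*$ we may therefore take $p=\sqrt{X(t)/E(t)}<1$ in~\eqref{eq:S}. This gives $s+mX(t)\le2\sqrt{X(t)E(t)}$, with equality at $t_*$. Consequently, $(s+mX)^2-4XE$ vanishes at $t_*$ together with its derivative.

Set $\ell=mX(t_*)$, and consider the polynomial of degree at most two
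\[
Q(t)=\ell^2(1-t)+s^2t+X(t)\big(\beta-2m[\ell(1-t)+(2-s)t]\big).
\]
Using $m^2X=\beta X+\beta+4(1-m)t$, one checks that
\[
Q(t)=t\big[(s+mX)^2-4XE\big]+(1-t)(\ell-mX)^2 .
\]
Thus $Q(t)=-c\,(t-t_*)^2$ for some constant $c$. Condition~\eqref{eq:condA} says that $Q(1)<0$, so $c>0$. The coefficient of $t^2$ in $Q$ is $-8m(1-m)(2-s-\ell)/\rho^2$. The value of $Q$ at the negative root of $X$ is $(\beta'\ell^2-\beta s^2)/(4(1-m))$. Both must be negative. In summary,
\begin{equation}\label{eq:facts}
Q\le0,\qquad\ell<2-s,\qquad\beta'\ell^2<\beta s^2,\qquad\ell\ge m\beta/\rho^2 .
\end{equation}
Since $\beta'>\beta$, we also have $0<\ell<s$.

\emph{3) The multipliers.} For $|z|=1$, $z\ne1$, let
\[
t=\frac{|z-1|^2}4,\qquad P=\rho^2X(t),\qquad B=m(1-\bar z)-\beta,\qquad w=\frac14\Big(s+\ell\,\frac{z+1}{z-1}\Big).
\]
Define
\[
M_1=\frac Pw,\qquad M_2=\frac{B}{\frac12-w}.
\]
By~\eqref{eq:facts}, the numbers $r_1=\frac{s-\ell}{s+\ell}$ and $r_2=\frac{2-s-\ell}{2-s+\ell}$ lie in $]0,1[$. We can write $P=c_0+c_1|1-r_1z|^2$, with
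\[
c_0=\frac{\beta s^2-\beta'\ell^2}{s^2-\ell^2}>0,\qquad c_1=\frac{1-m}{r_1}>0 .
\]
Therefore
\begin{align*}
\frac{s+\ell}4M_1&=\frac{P\,(1-\bar z)}{1-r_1\bar z}=c_0\frac{1-\bar z}{1-r_1\bar z}+c_1\big[(1-\bar z)+r_1(1-z)\big],\\
\frac{2-s+\ell}4M_2&=\frac{B\,(1-z)}{1-r_2z}=m(1-\bar z)+\big(m(1-r_2)-\beta\big)\frac{1-z}{1-r_2z}.
\end{align*}
The last inequality in~\eqref{eq:facts} gives
\[
m(1-r_2)\ge\frac{2m\ell}{2+\ell}\ge\frac{2m^2\beta}{2\rho^2+m\beta}\ge\beta .
\]
In view of~\eqref{eq:geom}, both $M_1$ and $M_2$ are multipliers.

\emph{4) The margin.} For $x,y,a\in\C^n$, put
\begin{align*}
\Pi_z(x,y)&=\|(z-1)x+m(x-y)\|^2-\rho^2\|x-y\|^2=P\|x\|^2+2\re\ip{By}{x}+\beta\|y\|^2,\\
\Psi_z(x,y,a)&=\re\ip{M_1(x-a/s)}{a}+\re\ip{M_2y}{x-a-y}.
\end{align*}
We claim that $\Psi_z\le\Pi_z$. Since $\re w=s/4$, we have $\re M_1/s=P/(4|w|^2)>0$. Maximizing over $a$, and then using $(1-2w)M_2=2B$, gives
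\begin{align*}
\Psi_z&\le\frac1P\|Px-wM_2y\|^2+\re\ip{M_2y}{x}-\re M_2\,\|y\|^2\\
&=\Pi_z+\Big(\frac{|wM_2|^2}P-\re M_2-\beta\Big)\|y\|^2 .
\end{align*}
The definitions give the identities
\begin{gather*}
|B|^2=\beta P+4\rho^2t,\qquad16t|w|^2=\ell^2(1-t)+s^2t,\qquad4|w|^2-4|\tfrac12-w|^2=s-1,\\
4\re\big[B(\tfrac12-\bar w)\big]=(2-s)(2mt-\beta)+2m\ell(1-t).
\end{gather*}
Substituting them, we obtain
\[
4\,|\tfrac12-w|^2\Big(\frac{|wM_2|^2}P-\re M_2-\beta\Big)=\frac{Q(t)}{X(t)}\le0,
\]
which proves the claim.

Now let $\tau L=s$, let $(x_k)$ be a cycle of period $N$, and put $a_k=\tau\nabla f(x_k)$ and $y_k=R(x_k)$. Then $x_k-a_k-y_k\in\partial(\tau g)(y_k)$. Because $\tau\nabla f$ is $s$-Lipschitz, the function $\psi=(\tau f)^*-\|\cdot\|^2/(2s)$ is convex~\cite[Theorem~18.15]{BC}. We have $x_k-a_k/s\in\partial\psi(a_k)$, that is, $a_k\in\partial\psi^*(x_k-a_k/s)$. Two applications of~\eqref{eq:zf} give
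\[
\sum_{z\ne1}\Pi_z\big(\hat x(z),\hat y(z)\big)\ge\sum_{z\ne1}\Psi_z\big(\hat x(z),\hat y(z),\hat a(z)\big)\ge0 .
\]
For $r_k=x_k-y_k-v$, Parseval's identity then yields
\[
\frac1N\sum_k\big(\|x_{k+1}-x_k+mr_k\|^2-\rho^2\|r_k\|^2\big)=\beta\|\hat r(1)\|^2+\sum_{z\ne1}\Pi_z\big(\hat x(z),\hat y(z)\big)\ge0 .
\]
So $R$ has margin $\rho$ at $m$.

\emph{5) Convergence below the threshold.} Under the hypotheses of the theorem, let $s=\tau L<\sigma(\mu,\nu)$. By Step~1, the open conditions~\eqref{eq:condA} and~\eqref{eq:condB} hold on the compact set of pairs $[0,\mu]\times\{\nu\}$. The function $\sigma$ is continuous. We can thus choose $\nu_1>\nu$ such that $\mu+\nu_1<2$, $s<\sigma(\mu,\nu_1)$, and both conditions hold on $[0,\mu]\times\{\nu_1\}$.

Since $\sigma(\mu_1,\nu_1)\to0$ as $\mu_1\downarrow0$, there is $\mu_1\in\,]0,\mu[$ with $\sigma(\mu_1,\nu_1)=s$. By Steps 2--4, $R$ has margin $\varrho=(\nu_1-\mu_1)/2$ at $m_1=(\nu_1+\mu_1)/2$. A sequence that satisfies~\eqref{eq:rel} also satisfies it with $m_1$ and $\rho+|m-m_1|$ in place of $m$ and $\rho$. The latter radius is smaller than $\varrho$, because $[\mu,\nu]\subset\,]\mu_1,\nu_1[$. Proposition~\ref{pr:margin} gives part 1).

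\emph{6) Failure at and above the threshold.} Let $\tau L\ge\sigma(\mu,\nu)$, and now set $s=\sigma(\mu,\nu)$. Steps 1 and 2 apply; write $(p,t)=(p_*,t_*)$. By~\eqref{eq:facts},
\[
X(t)=\ell/m<s\sqrt{\beta/\beta'}/m<2,\qquad\text{while}\qquad X(1)=\beta'/\rho^2\ge4 .
\]
Hence $0<t<1$, and we can choose $z$ on the unit circle with $|z-1|^2=4t$. Also $s>p$ by~\eqref{eq:sigma}. On $\C^2\simeq\R^4$, let
\[
f(x_1,x_2)=\frac1{2\tau}\big|\sqrt p\,x_1+\sqrt{s-p}\,x_2\big|^2,
\]
and let $g$ be the indicator function of $\{x_2=0\}$. The gradient of $f$ has Lipschitz constant $s/\tau\le L$, and $0$ is the only solution. With $q=\sqrt{p(s-p)}$, the residual is the invertible complex-linear map $G(x)=(px_1+qx_2,\,x_2)$.

In the variables $x_1$ and $\xi=px_1+qx_2$,
\[
\|(z-1)x+mG(x)\|^2-\rho^2\|G(x)\|^2=4t|x_1|^2+2m\re\big((z-1)x_1\bar\xi\big)+\beta|\xi|^2+\frac P{q^2}|\xi-px_1|^2 .
\]
The determinant of this Hermitian form is
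\[
\frac P{q^2}\big(4t-4mpt+\beta p^2\big)-4\rho^2t=4\rho^2t\Big(\frac{S(p,t)-p}{s-p}-1\Big)=0 .
\]
So the form vanishes at some $x\ne0$. The sequence $x^k=z^kx$ satisfies~\eqref{eq:rel} with equality and is a $[\mu,\nu]$-orbit. It does not converge, and $\|G(x^k)\|=\|G(x)\|>0$.

To obtain an example in which $g$ is the $\ell_1$ norm of $\R^4$, let $x_*=(1+\ii,0)$, and replace $f(x)$ by $f(x-x_*)-\re x_1-\im x_1$. Then $x_*$ is a solution, and near $x_*$ the new residual is $x\mapsto G(x-x_*)$. The sequence $x_*+\epsilon z^kx$, with $\epsilon>0$ small, is the required orbit.

\subsection*{Proof of Corollary~\ref{co:prox}}

Each proximal operator is a nonexpansive gradient of a convex function~\cite{BC}. Its mollifications therefore have symmetric Jacobians between $0$ and $I$. Because~\eqref{eq:sector} defines a compact convex set of matrices, it is preserved under locally uniform limits of operators. It thus suffices to check~\eqref{eq:sector} for $V=P_J\cdots P_1$ with $0\preceq P_j\preceq I$.

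Let $\xi_0\in\C^n$, $\xi_j=P_j\xi_{j-1}$ and $\delta_j=\xi_j-\xi_{j-1}$. Then $\ip{\delta_j}{\xi_{j-1}}$ is real, and $\|\delta_j\|^2\le\|\xi_{j-1}\|^2-\|\xi_j\|^2$. The first property gives
\[
\im\ip{V\xi_0}{\xi_0}=\sum_j\im\ip{\delta_j}{\xi_0}=-\sum_{i<j}\im\ip{\delta_j}{\delta_i}.
\]
The $J\times J$ matrix with entries $\sgn(j-i)$ is skew-circulant, with eigenvalues $\ii\cot\frac{(2l-1)\pi}{2J}$, $l=1,\dots,J$. Hence
\[
2\,|\im\ip{V\xi_0}{\xi_0}|=\Big|\sum_{i,j}\sgn(j-i)\ip{\delta_j}{\delta_i}\Big|\le\cot\frac\pi{2J}\,\sum_j\|\delta_j\|^2\le\cot\frac\pi{2J}\,\big(\|\xi_0\|^2-\|V\xi_0\|^2\big).
\]
This is~\eqref{eq:sector} with $\alpha=\frac\pi2(1-\frac1J)$. Since $\cos\alpha=\sin\frac\pi{2J}$, Theorem~\ref{th:sector} completes the proof.

\end{document}
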